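\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On congruences and the minimum number of equivalent representations
of a model with dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Lamboni's theorem on the number of
dependency models needed to condition a model output on every subset of its
inputs. The optimal orderings of the inputs are written in closed form, as the
solutions of congruences taken from the modular matchings of Duffus, Kierstead
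and Snevily. Their number and their covering property both follow from one
fact: among $m$ consecutive integers, exactly one is a multiple of $m$. No
selection algorithm, matching theorem or symmetric chain decomposition is used.
We also settle both readings of the second part of the theorem, one of which
requires a corrected value. Small examples are provided.
\end{abstract}

\section{Introduction}
Sensitivity indices and Shapley effects (\cite{owen14}) of a model $f(\bo X)$
are built from the laws of $f(\bo X)$ given subsets $\bo X_u$ of the inputs.
For dependent inputs, these laws can be reached through a dependency model
(DM), which generates the inputs one after another from independent variables
(\cite{mara15,lk21}). For three inputs, the order $(1,2,3)$ gives
\[
Y_1=Z_1,\qquad Y_2=r_2(Y_1,Z_2),\qquad Y_3=r_3(Y_1,Y_2,Z_3),
\qquad \bo Y\eqd\bo X .
\]
Freezing $Z_1$ or $(Z_1,Z_2)$ amounts to conditioning on $X_1$ or $(X_1,X_2)$,
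while $X_2$ alone calls for another order. Theorem~1 of Lamboni \cite{lamboni}
says how many orders are needed in all. Its difficulty lies in finding
$\binom{q}{\lceil q/2\rceil}$ permutations of $q$ objects such that every
subset comes first in one of them. In \cite{lamboni}, they are sought by a
greedy algorithm, which can stall (see Remark~\ref{rem:algo}).

The existence of such permutations is classical in combinatorics. It follows
from the theorems of Sperner and Dilworth (\cite{sperner,dilworth}; see
\cite{nagy} for recent extensions), and it is used for combined indexes in
databases (\cite{lum}; \cite[Section 6.5]{knuth}). The shortest earlier proof
that we know goes through the symmetric chain decomposition of de Bruijn,
Tengbergen and Kruyswijk \cite{btk}. One partitions the subsets into chains by
induction on $q$, doubling the chains and moving a set at each stage to restore
their symmetry. One then counts the chains at the middle level and completes
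each of them to a permutation. The lexicographic and bracketing rules of
\cite{aigner,gk} describe the same decomposition (see \cite{zeil}).

A cover needs neither symmetric nor disjoint chains. The first contribution of
this paper is a proof that drops both requirements, and with them the induction
on $q$ and the completion step. One formula defines the permutations, and one
identity, Equation~(\ref{eq:label}), verifies it for all parts of the theorem.
The arithmetic rule behind this formula is not ours. Comparing the rank of an
element with the sum of a set defines the modular matchings of Duffus,
Kierstead and Snevily \cite{dks} between the two middle levels, and the same
rule drives the card trick described by Kleber \cite{kleber}. Gregor et al.\
\cite[Section 3.1]{gregor} tried unions of such matchings over all levels, and
reported that they give no symmetric chain decomposition for $q=5,7$. We use
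the rule to write down the optimal permutations directly.

The second contribution makes the statement precise. We exhibit one model for
which no smaller family of DMs works, and we separate two readings of
\cite[Theorem 1(ii)]{lamboni}.

Section~\ref{sec:dm} sets up the DMs. Section~\ref{sec:rep} contains the
construction and the theorem, Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:con} concludes. The proofs are in the appendices and use no
result of \cite{lamboni}.

\section*{General notation}
We write $[d]:=\{1,\ldots,d\}$. For $u\subseteq[d]$, $|u|$ is the size of $u$,
$\bo X_u:=(X_j,\,j\in u)$ and $\bo X_{\sim u}:=(X_j,\,j\notin u)$. Equality in
distribution is denoted by $\eqd$. The \emph{prefixes} of a permutation
$(w_1,\ldots,w_q)$ are the sets $\{w_1,\ldots,w_t\}$ with $0\le t\le q$.

\section{Dependency functions of the input variables}\label{sec:dm}
A \emph{model} is a measurable function $f:\R^d\to\R^n$ together with a random
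vector $\bo X$ that has the block structure of \cite{lamboni}:

\medskip
(A1): $[d]$ is the disjoint union of $\pi_1,\ldots,\pi_K$; the vectors
$\bo X_{\pi_1},\ldots,\bo X_{\pi_K}$ are independent; the possibly empty vector
$\bo X_{\pi_1}$ has independent components; and $d_k:=|\pi_k|\ge2$ for $k\ge2$.
\medskip

An \emph{ordering} is a tuple $\ell=(\bo w_2,\ldots,\bo w_K)$, where $\bo w_k$
is a permutation of $\pi_k$. For $j\in\pi_k$ with $k\ge2$, let $P(j)$ be the
set of entries preceding $j$ in $\bo w_k$. For $j\in\pi_1$, let
$P(j):=\emptyset$. A DM with ordering $\ell$ consists of independent variables
$Z_1,\ldots,Z_d$ and measurable functions $r_j$ such that the recursion
\begin{equation}\label{eq:dm}
Y_j:=r_j\left(\bo Y_{P(j)},Z_j\right),\qquad j\in[d],
\end{equation}
yields $\bo Y\eqd\bo X$.

Every ordering admits a DM, whether the inputs are continuous or not, by the
usual conditional quantile construction (\cite{rosenblatt,rusch}). If
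$P(j)=\emptyset$, take $Y_j=Z_j\eqd X_j$. Otherwise, take $Z_j$ uniform on
$(0,1)$ and $r_j(\bo y,z):=\inf\{x:F_j(x\,|\,\bo y)\ge z\}$, where
$F_j(\cdot\,|\,\bo y)$ is a regular conditional distribution function of $X_j$
given $\bo X_{P(j)}=\bo y$. Since $r_j(\bo y,z)\le x$ exactly when
$z\le F_j(x\,|\,\bo y)$, the function $r_j$ is measurable and $Y_j$ has the
required law given $\bo Y_{P(j)}$. Different blocks use different $Z_j$, so
they are independent.

\section{Representation of functions by means of congruences}\label{sec:rep}
Each DM gives a \emph{representation} of $f$ with independent inputs, namely
\begin{equation}\label{eq:g}
g_\ell(\bo Z):=f(\bo Y)\eqd f(\bo X).
\end{equation}
In \cite{lamboni}, the inputs $Z_j$ with $P(j)=\emptyset$ keep the name $X_j$.
We state Definition~1 of that paper through the identity that appears in its
Appendix~D.

\begin{defi}\label{def:serve}
The function $g_\ell$ is an equivalent representation of $f$ regarding
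$\bo X_u$, or \emph{serves} $u$ for short, if there is $v\subseteq[d]$ such
that
\begin{equation}\label{eq:serve}
\E\left[h(g_\ell(\bo Z))\,|\,\bo Z_v\right]\eqd
\E\left[h(f(\bo X))\,|\,\bo X_u\right]
\end{equation}
for every bounded measurable $h:\R^n\to\R$.
\end{defi}

Call $u$ \emph{initial} for $\ell$ if $u\cap\pi_k$ is a prefix of $\bo w_k$ for
every $k\ge2$.

\begin{lemma}\label{lem:init}
Fix the blocks $\pi_1,\ldots,\pi_K$.

(i) In every model, $g_\ell$ serves each set $u$ that is initial for $\ell$,
with $v=u$.

(ii) There is a model in which, for every $\ell$ and every DM with ordering
$\ell$, the function $g_\ell$ serves no other set.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

The count in \cite{lamboni} credits a representation with its initial sets
only. Point (ii) justifies that convention, and a reader who accepts the
convention can skip it.

It remains to choose the permutations. For integers $q\ge1$ and
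$0\le p\le\lceil q/2\rceil$, put $m_t:=t$ if $t\le p$ and $m_t:=q+1-t$ if
$t>p$. Let $\PP(q,p)$ be the set of permutations $(w_1,\ldots,w_q)$ of $[q]$
such that
\begin{equation}\label{eq:cong}
w_1+\cdots+w_t\equiv\left|\{s<t:\,w_s<w_t\}\right|\pmod{m_t},
\qquad t=1,\ldots,q .
\end{equation}

\begin{lemma}\label{lem:cong}
The set $\PP(q,p)$ has $\binom qp$ members. Their prefixes include all the
subsets of $[q]$ of size at most $p$, and all the subsets of $[q]$ when
$p=\lceil q/2\rceil$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cong}.
\end{proof}

Numbering the elements of $\pi_k$ from $1$ to $d_k$, we regard $\PP(d_k,p)$ as
a set of permutations of $\pi_k$. The \emph{minimum number of representations}
for a family of sets is the least $R$ such that, in every model with the given
blocks, some $R$ representations together serve the whole family. The reference
to every model cannot be dropped, since one representation serves all sets when
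$f$ is constant.

\begin{theorem}\label{theo:main}
Assume (A1), let $j_{0,k}:=\lceil d_k/2\rceil$, and fix integers
$0\le p_k\le j_{0,k}$ for $k=2,\ldots,K$. Below, $u_1$ ranges over all subsets
of $\pi_1$, and $u_k$ with $k\ge2$ over the subsets of $\pi_k$ of size at most
$p_k$.

(i) The minimum number of representations for all the sets $u\subseteq[d]$ is
\[
R_{\min}=\prod_{k=2}^K\binom{d_k}{j_{0,k}} .
\]
In every model, the $R_{\min}$ functions $g_\ell$ with
$\ell\in\prod_{k=2}^K\PP(d_k,j_{0,k})$ suffice.

(ii) If $K\ge2$, the minimum number for all the sets $u_1\cup u_k$ with
$2\le k\le K$ is
\[
R_{p_2\ldots p_K}=\max_{2\le k\le K}\binom{d_k}{p_k}.
\]

(iii) The minimum number for all the sets $u_1\cup u_2\cup\cdots\cup u_K$ is
$\prod_{k=2}^K\binom{d_k}{p_k}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}\label{rem:read}
Points (i) and (ii) are Theorem~1 of \cite{lamboni}. The sets in its second
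part are written there as $\{\bo v_1,u_2,\ldots,u_K\}$. Its proof, and its
application to single inputs, deal with one dependent block at a time, as in
Point (ii). If that notation is read as a union over all blocks, the maximum is
false in general, and Point (iii) gives the correct value. For instance, take
the blocks $\{1,2\}$ and $\{3,4\}$ with $p_2=p_3=1$. The sets $\{1,3\}$,
$\{1,4\}$, $\{2,3\}$, $\{2,4\}$ need four representations, whereas the maximum
is two.
\end{rem}

\begin{rem}\label{rem:algo}
Algorithm~1 of \cite{lamboni} may fail to finish. For $d_k=3$, it can accept
$(1,2,3)$ and then $(3,2,1)$. It next asks for a permutation that has the
prefix $\{1,3\}$ and starts with neither $1$ nor $3$. When it does finish, its
$\binom{d_k}{j_{0,k}}$ permutations can replace $\PP(d_k,j_{0,k})$ in Point
(i). Indeed, by its acceptance test, the first $\binom{d_k}{t}$ of them have
distinct prefixes of size $t$ when $1\le t\le j_{0,k}$, and distinct sets of
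last $t$ entries when $1\le t\le d_k-j_{0,k}$. Every subset is thus a prefix,
which is all that Appendix~\ref{app:main} requires.
\end{rem}

\section{Analytical examples}\label{sec:ex}
\subsection{Blocks of three and four inputs ($p=2$)}
For $q=3$, the moduli are $1,2,1$, and
\[
\PP(3,2)=\{(1,2,3),\ (2,3,1),\ (3,1,2)\}.
\]
These are the orders used for the linear model in
\cite[Section 5.1]{lamboni}. For $q=4$, the moduli are $1,2,2,1$, and
$\PP(4,2)$ consists of
\[
(1,2,3,4),\ (3,1,4,2),\ (1,4,2,3),\ (2,3,1,4),\ (4,2,3,1),\ (3,4,1,2).
\]

\subsection{One subset in a block of five inputs ($p=3$)}
An order serving a given set can be found without listing the others. Take
$u=\{2,4\}$; the moduli are $1,2,3,2,1$. As $2+4$ is even,
Equation~(\ref{eq:cong}) with $t=2$ forces $(w_1,w_2)=(4,2)$. The cases $t=3$
and $t=4$ then force $w_3=5$ and $w_4=1$, which gives $(4,2,5,1,3)$.

\section{Conclusion}\label{sec:con}
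We have proved Lamboni's theorem by means of the congruences (\ref{eq:cong}).
They give optimal orderings explicitly, both for all subsets of inputs and for
subsets of bounded size. These orderings can be used in place of the output of
the selection algorithm when computing the dependent generalized sensitivity
indices of \cite{lamboni}.

\begin{appendices}

\section{Proof of Lemma \ref{lem:init}}\label{app:init}
For Point (i), we have $P(j)\subseteq u$ for all $j\in u$, so $\bo Y_u$ is a
function of $\bo Z_u$. Running (\ref{eq:dm}) for the indices outside $u$ gives
$\bo Y=\psi(\bo Y_u,\bo Z_{\sim u})$ with $\psi$ measurable. Put
$H(\bo y):=\E[h(f(\psi(\bo y,\bo Z_{\sim u})))]$. Since $\bo Z_u$ and
$\bo Z_{\sim u}$ are independent,
\[
\E[h(f(\bo Y))\,|\,\bo Z_u]=H(\bo Y_u),
\qquad\text{and hence}\qquad
\E[h(f(\bo Y))\,|\,\bo Y_u]=H(\bo Y_u).
\]
As $\bo Y\eqd\bo X$, the right-hand side of (\ref{eq:serve}) equals
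$H(\bo X_u)\eqd H(\bo Y_u)$, as required.

\medskip
For Point (ii), let $X_j$ be uniform on $\{0,1\}$ for $j\in\pi_1$. For $k\ge2$,
let $\bo X_{\pi_k}$ be uniform on the $d_k+1$ binary vectors with at most one
entry equal to $1$. Then
\begin{equation}\label{eq:wit}
\E[X_a\,|\,\bo X_s]=
\frac{\mathbf 1\{\bo X_{s\cap\pi_k}=\bo 0\}}{d_k+1-|s\cap\pi_k|}
\qquad\text{for } s\subseteq[d],\ a\in\pi_k\setminus s .
\end{equation}
Take $f(\bo x):=(\sum_j2^jx_j,0,\ldots,0)$, and suppose that (\ref{eq:serve})
holds. Since $f$ is injective on $\{0,1\}^d$, suitable choices of $h$ give
\begin{equation}\label{eq:coord}
W_j:=\E[Y_j\,|\,\bo Z_v]\eqd\E[X_j\,|\,\bo X_u],\qquad j\in[d].
\end{equation}
For $j\in u$, this forces $W_j\in\{0,1\}$, so that
$\E[(Y_j-W_j)^2]=\E[W_j(1-W_j)]=0$. Thus $\bo Y_u$ is almost surely a function
of $\bo Z_v$.

Assume that $u\cap\pi_k$ is not a prefix of $\bo w_k$, and let $a$ be the first
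entry of $\bo w_k$ outside $u$. Then
$P(a)\subsetneq u\cap\pi_k\subsetneq\pi_k$. Recall that
$Y_a=r_a(\bo Y_{P(a)},Z_a)$. If $a\in v$, then $W_a=Y_a$. If $a\notin v$, then
$Z_a$ is independent of $\bo Z_v$, so $W_a=\E[Y_a\,|\,\bo Y_{P(a)}]$. By
(\ref{eq:wit}), the unique non-zero value of $W_a$ is therefore either $1$ or
$1/(d_k+1-|P(a)|)$. That of $\E[X_a\,|\,\bo X_u]$ is $1/(d_k+1-|u\cap\pi_k|)$,
which lies strictly between the two. This contradicts (\ref{eq:coord}).

\section{Proof of Lemma \ref{lem:cong}}\label{app:cong}
View a permutation as the path from $\emptyset$ to $[q]$ through its prefixes.
Give the step from $A$ to $B=A\cup\{x\}$, where $x\notin A$ and $|B|=t$, the
label
\begin{equation}\label{eq:label}
\sum_{y\in B}y-\left|\{y\in B:\,y<x\}\right|
\;=\;\sum_{y\in A}y+\left|\{y\in[q]\setminus A:\,y\le x\}\right| .
\end{equation}
The two sides agree because the two counted sets partition $\{1,\ldots,x\}$.
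Call the step \emph{allowed} if $m_t$ divides its label. Then $\PP(q,p)$ is the
set of paths made of allowed steps.

By the left-hand side of (\ref{eq:label}), the labels of the steps entering a
given $B$ are $t$ consecutive integers. By the right-hand side, the labels of
the steps leaving a given $A$ are $q+1-t$ consecutive integers.

Hence exactly one allowed step enters $B$ if $t\le p$, and exactly one leaves
$A$ if $t>p$. Walking backward and forward from a set of size $p$, we find that
it lies on exactly one path of $\PP(q,p)$. Therefore $|\PP(q,p)|=\binom qp$.

Likewise, we can walk forward from any set to $[q]$ by allowed steps, because
$m_t\le q+1-t$ for all $t$. We can walk backward as long as $m_t\le t$. This
holds for $t\le p$, and for all $t$ when $p=\lceil q/2\rceil$. So each set
named in the lemma lies on a path of $\PP(q,p)$.

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
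For the upper bounds, Lemma~\ref{lem:init}(i) shows that it is enough to make
each required set initial for one of the chosen orderings. By
Lemma~\ref{lem:cong}, the orderings in $\prod_k\PP(d_k,j_{0,k})$ do so for
Point (i), and those in $\prod_k\PP(d_k,p_k)$ do so for Point (iii). For Point
(ii), write each $\PP(d_k,p_k)$ as a list of length $R_{p_2\ldots p_K}$, with
repetitions if needed, and form the $i$th ordering from the $i$th members of
these lists.

For the lower bounds, take the model of Lemma~\ref{lem:init}(ii) and fix sizes
$s_2,\ldots,s_K$. There are $\prod_k\binom{d_k}{s_k}$ sets $u$ with
$u\cap\pi_1=\emptyset$ and $|u\cap\pi_k|=s_k$ for all $k\ge2$. A representation
serves only one of them, since a permutation has only one prefix of each size.
Take $s_k=j_{0,k}$ for Point (i) and $s_k=p_k$ for Point (iii). For Point (ii),
take $s_k=p_k$ for one index $k$ attaining the maximum and $s_k=0$ for the
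others.

\end{appendices}

\end{document}
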